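\documentclass[10pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsthm,amsmath,amssymb,xspace,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ADAPT}{\textsf{ADAPT}\xspace}
\newcommand{\NONADAPT}{\textsf{NONADAPT}\xspace}
\newcommand{\OFFLINE}{\textsf{OFFLINE}\xspace}

\title{Stochastic Monotone Submodular Maximization:\\
Tight Adaptivity Gaps for Hereditary State-Dependent Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic monotone submodular maximization when the feasibility of a sequence of tests depends on their outcomes. There are $n$ independent items, each with finitely many states, and every state has probability at least $\tau$. The constraint is only required to be hereditary: deleting tests from a feasible history leaves it feasible. We determine the worst-case adaptivity gap up to a constant factor, for every $n$ and every $\tau\le\frac12$. It is $\Theta(\log^2 n/\tau)$ when $\tau\ge n^{-1/2+\varepsilon}$ for a fixed $\varepsilon>0$, and $\Theta(\sqrt{n\log n})$ when $\tau$ is unrestricted. We also determine the gap, over the same range, for stochastic packing in unrestricted dimension, where the order of the tests is irrelevant and utility does not depend on states. Its worst case is $\Theta(\sqrt n)$. Thus a polynomial gap requires polynomially rare outcomes. In contrast, the offline optimum can exceed the adaptive optimum by a factor of $n/2$ even for uniform bits.
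\end{abstract}

\section{Introduction}

In stochastic submodular maximization, items are tested one at a time. Each test reveals the random state of an item, and the utility earned depends on the tested items and their states. An adaptive solution is a decision tree. A non-adaptive solution is a chain, that is, a list of items fixed in advance. The adaptivity gap measures how much expected utility is lost by using a chain.

Hellerstein, Kletenik and Lin~\cite{HKL} bounded this gap by $1/\tau$ for binary states, where $\tau$ is the smallest probability of a state. Their theorem covers every \emph{state-independent} constraint, meaning one that restricts the tested items without regard to the outcomes. The bound was later improved to $2$, with no dependence on $\tau$~\cite{GNS,BSZ}. These proofs take a root-leaf path of the tree as the chain. They need state-independence in order to know that the path is still feasible when its items turn out to be in other states.

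Many constraints do depend on the states. A job consumes random amounts of several resources, a random delay makes a later deadline unreachable, or one bad outcome ends the process. Adaptivity gaps for such problems have been studied one family at a time, with bounds depending on the number of resources, the budget, or the number of matroids~\cite{DGV05,GKNR,GN}. We ask what holds for all such constraints at once.

We assume only that the constraint is \emph{hereditary}: a feasible history stays feasible if some of its tests are deleted. Our main result is that, for $n$ independent items whose states all have probability at least $\tau$, the worst-case gap for monotone submodular utilities is within constant factors of
\begin{equation}\label{eq:Gamma}
\Gamma(n,\tau)=\frac{\Lambda}{\sigma}\Bigl(1+\ln\frac{n\sigma^2}{\Lambda}\Bigr),
\qquad \Lambda=\ln(n+1),\quad \sigma=\max\Bigl\{\tau,\sqrt{\Lambda/n}\Bigr\}
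\end{equation}
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). For uniform bits this is $\Theta(\log^2 n)$, however complicated the constraint may be. As outcomes become rarer the gap grows in proportion to $1/\tau$, so this factor, which can be removed for state-independent constraints, is necessary here. Near $\tau=n^{-1/2}$ the growth stops, and no distribution gives a gap above $O(\sqrt{n\log n})$.

The upper bound comes from a bottom-up procedure that keeps a whole family of chains at each node of the tree. A counting argument forces the family at the root to contain a long chain. The lower bound uses an additive utility and three states per item, or two states when $\tau>\frac14$. We do not claim that it is attained by two-state items for smaller $\tau$.

We then consider the stochastic packing model of Dean, Goemans and Vondr\'ak~\cite{DGV05}, with no bound on the dimension. Here the order of the tests does not matter and the utility depends only on which items are packed. We show in Theorem~\ref{thm:packing} that the worst-case gap is within constant factors of
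\begin{equation}\label{eq:GammaP}
\Gamma'(n,\tau)=\frac{\bigl(1+\ln (n\sigma'^2)\bigr)^2}{\sigma'},
\qquad \sigma'=\max\bigl\{\tau,1/\sqrt n\bigr\}.
\end{equation}
With no restriction on the distributions, it is therefore $\Theta(\sqrt n)$.

These results concern the existence of good chains, irrespective of running time. For packing, they also reduce the adaptive problem to a deterministic one at a loss of $O(\log^2n/\tau)$.

\section{Preliminaries and Definitions}

There are $n\ge2$ items. Item $i$ has finitely many states and is in state $s$ with probability $p_{i,s}$, independently of the other items. States of probability zero are omitted. Throughout, $\tau\in(0,\frac12]$ is a lower bound on all the $p_{i,s}$.

A \emph{record} is a sequence $h=((i_1,s_1),\ldots,(i_m,s_m))$ of distinct items with their states. We write $h\cdot(i,s)$ for $h$ followed by $(i,s)$. A \emph{utility function} $g$ assigns each record a nonnegative value that does not depend on the order of its entries. As in~\cite{HKL}, it is \emph{monotone submodular} if
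\[
g(h\cdot(i,s))-g(h)\ \ge\ g(h'\cdot(i,s))-g(h')\ \ge\ 0
\]
whenever $h$ is a subsequence of $h'$ and $i$ does not occur in $h'$. All utilities in this paper are monotone submodular. We take the empty record to have utility $0$, since adding a positive constant to $g$ can only decrease our ratios. A utility is \emph{additive} if it is a sum of fixed nonnegative item values.

A \emph{constraint} is a set $\F$ of records, called \emph{feasible}, that contains the empty record. It is \emph{hereditary} if it is closed under taking subsequences, and \emph{order-free} if it is closed under reordering. Capacity constraints on random nonnegative sizes have both properties. Deadlines for random jobs at the points of a metric space give a hereditary constraint, because skipping a job never delays the later ones. So does the rule, mentioned in~\cite{HKL}, that testing must stop after the first item found in state $1$.

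An \emph{adaptive solution} chooses the next untested item, or stops, as a function of the current record. A \emph{chain} is a fixed sequence of distinct items. For both, we follow the convention of~\cite{DGV05,DGV08}. If a test makes the record infeasible, then that test \emph{fails}, the process ends, and the solution earns the utility of the last feasible record. A chain is \emph{safe} if none of its tests can fail.

We write \ADAPT and \NONADAPT for the largest expected utility of an adaptive solution and of a chain. Randomization increases neither. The \emph{adaptivity gap} is $\ADAPT/\NONADAPT$. We write \OFFLINE for the expected utility of the best feasible record consistent with the states of all the items.

\section{Related Work}

For state-independent constraints, Asadpour and Nazerzadeh~\cite{AN} proved a gap of $\frac e{e-1}$ for matroids. After the general bound of~\cite{HKL}, Gupta, Nagarajan and Singla~\cite{GNS} proved a bound of $3$ for Bernoulli items. Bradac, Singla and Zuzic~\cite{BSZ} obtained the tight bound of $2$, allowing many states per item.

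For state-dependent constraints, Dean, Goemans and Vondr\'ak proved a constant gap for stochastic knapsack~\cite{DGV08}. In dimension $d$ they proved $O(d)$ for general packing and $\Theta(\sqrt d)$ for set packing~\cite{DGV05}. For stochastic orienteering with budget $B$, the gap is $O(\log\log B)$~\cite{GKNR} and $\Omega(\sqrt{\log\log B})$~\cite{BN}. Gupta and Nagarajan~\cite{GN} treated probing under intersections of matroids. Table~\ref{tbl} places our results, shown in bold, next to the most closely comparable bounds.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}\hline
 & Uniform bits & $\tau\ge n^{-1/2+\varepsilon}$ & Any $\tau$\\\hline
State-independent & $\le2$~\cite{HKL} & $\le2$~\cite{BSZ} & $2$~\cite{BSZ}\\\hline
Packing, dimension $d$, additive & \multicolumn{3}{c|}{$O(d)$~\cite{DGV05}}\\\hline
Packing, any dimension & $\boldsymbol{\Theta(\log^2n)}$ & $\boldsymbol{\Theta(\log^2n/\tau)}$ & $\boldsymbol{\Theta(\sqrt n)}$\\\hline
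Hereditary & $\boldsymbol{\Theta(\log^2n)}$ & $\boldsymbol{\Theta(\log^2n/\tau)}$ & $\boldsymbol{\Theta(\sqrt{n\log n})}$\\\hline
\end{tabular}
\caption{Worst-case adaptivity gaps. Constants in the middle column depend on $\varepsilon$.}
\label{tbl}
\end{table}

The closest upper bound of similar generality is due to Li, Liu and Zhang~\cite{LLZ}, who proved a gap of $O(\log^2n)$ for monotone norm objectives under state-independent constraints. Their model allows an arbitrary downward-closed constraint on a subset chosen \emph{after} testing, so unwanted outcomes can be discarded. In our model every outcome is binding, and the gap can be polynomial.

Rubinstein and Singla~\cite{RS} proved a lower bound of $\Omega((\log n/\log\log n)^2)$ in the model with discarding. It holds even if the adaptive solution must keep every active item it tests. In their instances, $1/\tau$ is itself of the order of the bound. Our construction uses their idea of tying many scales of values together with error-correcting codes. We add a separate code for each distance between scales, and a device that gains a further factor of $1/\tau$.

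The union-and-intersection step in our upper bound comes from the inductive proof of the Sauer--Shelah lemma in Pajor's form~\cite{Pajor}. Alon, Hanneke, Holzman and Moran~\cite{AHHM} use this step for partial concept classes. For uniform bits, unit values and order-free constraints, that argument essentially gives a gap of $O(\log n)$ already. Our version handles order, arbitrary distributions and submodular utilities. It also allows each test a small probability of failure, which is what yields bounds independent of $\tau$.

\section{An Adaptivity Gap for Hereditary Constraints}\label{sec:upper}

\begin{theorem}\label{thm:upper}
For every monotone submodular utility and every hereditary constraint,
\[\ADAPT\le13\,\Gamma(n,\tau)\cdot\NONADAPT.\]
\end{theorem}

Fix an optimal decision tree. We identify its nodes with the feasible records that it can reach. If node $v$ tests item $i$, we write $v_s=v\cdot(i,s)$ and define the expected gain at $v$ by
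\[
w(v)=\sum_{s:\,v_s\in\F}p_{i,s}\bigl(g(v_s)-g(v)\bigr).
\]
Given $\theta>0$, call an internal node \emph{marked} if $w(v)\ge\theta$. Let $k_\theta$ be the expected number of marked nodes visited. Then $k_\theta\le n$ and $\ADAPT=\int_0^\infty k_\theta\,d\theta$.

Let $W=\NONADAPT$. By heredity and submodularity, the chain consisting of $i$ alone has expected utility at least $w(v)$. Hence $w(v)\le W$ at every node. We may therefore assume $W>0$, and substituting $\theta=W/x$ gives
\begin{equation}\label{eq:integral}
\frac{\ADAPT}{W}=\int_1^\infty\frac{k_{W/x}}{x^2}\,dx .
\end{equation}

To bound $k_\theta$, fix a tolerance $\delta\in(0,\frac12]$. We build a family $C(v)$ of chains at each node, working upward from the leaves. If $v_s$ is infeasible, we set $C(v_s)=\varnothing$. At a node where the tree stops, $C(v)$ contains only the empty chain. At a node $v$ that tests $i$, we proceed as follows.
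\begin{enumerate}
\item Let $A$ consist of the empty chain and all chains in $\bigcup_sC(v_s)$.
\item If $v$ is unmarked, set $C(v)=A$.
\item If $v$ is marked, let $G=\{c\in A:\Pr_s[c\notin C(v_s)]<\delta\}$, where $s$ is the state of $i$. Set $C(v)=A\cup\{i\cdot c:c\in G\}$.
\end{enumerate}
Chains in $C(v)$ contain no item of the record $v$. In particular, no chain in $A$ contains $i$, so the union in step~3 is disjoint.

The first lemma says that long chains in these families have high utility.

\begin{lemma}\label{lem:value}
Let $c\in C(v)$ have length $d$, and let $h$ be a subsequence of $v$. Running $c$ from the record $h$ increases the utility, in expectation, by at least
$\theta\,(1-(1-\delta)^d)/\delta$.
If $\delta=\tau$, then no test of $c$ can fail, and the expected increase is at least $\theta d$.
\end{lemma}

\begin{proof}
We use induction on the height of $v$. The claim is trivial for the empty chain. If $c\in C(v_s)$ for some $s$, then $h$ is also a subsequence of $v_s$, and the induction hypothesis applies.

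Otherwise $v$ is marked and $c=i\cdot c'$ with $c'\in G$. Let $s$ be the state of $i$. If $v_s$ is feasible, then so is its subsequence $h\cdot(i,s)$, and by submodularity the test gains at least $g(v_s)-g(v)$. No test has negative gain. So the first test gains at least $w(v)\ge\theta$ in expectation.

With probability at least $1-\delta$ we have $c'\in C(v_s)$. In that event $v_s$ is feasible, and the induction hypothesis applies to $c'$ and the subsequence $h\cdot(i,s)$ of $v_s$. The total expected gain is thus at least
\[
\theta+(1-\delta)\,\theta\,\frac{1-(1-\delta)^{d-1}}{\delta}=\theta\,\frac{1-(1-\delta)^d}{\delta}.
\]
If $\delta=\tau$, a set of states of probability less than $\delta$ is empty. Then $c'\in C(v_s)$ for every $s$, so no test fails, and the expected gain is at least $\theta+\theta(d-1)$.
\end{proof}

The second lemma says that the family at the root is large if many marked nodes are visited. For a family $C$, put $Z(C)=\sum_{c\in C}(2\delta)^{|c|}$, and abbreviate $Z(C(v))$ to $Z(v)$.

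\begin{lemma}\label{lem:count}
$\delta\,k_\theta\le1+\ln Z(\mathrm{root})$.
\end{lemma}

\begin{proof}
Let $\mu(v)$ be $1$ if $v$ is marked and $0$ otherwise. We first show that every internal node satisfies
\begin{equation}\label{eq:shrink}
\E_s[Z(v_s)]\le(1-\delta\mu(v))\,Z(v).
\end{equation}
For an unmarked node, this follows from $C(v_s)\subseteq C(v)$. At a marked node, each chain of $A\setminus G$ belongs to $C(v_s)$ with probability at most $1-\delta$. Since $\delta\le\frac12$,
\[
\E_s[Z(v_s)]\le(1-\delta)Z(A)+\delta Z(G)\le(1-\delta)\bigl(Z(A)+2\delta Z(G)\bigr)=(1-\delta)Z(v).
\]

Let $k(v)$ be the expected number of marked nodes visited when starting at $v$. We prove $\delta k(v)\le1+\ln Z(v)$ by induction. Every node has $Z(v)\ge1$ because of the empty chain, so the claim holds at the leaves. At an internal node, the inequality $1+\ln y\le y$ gives
\begin{align*}
\delta k(v)&\le\delta\mu(v)+\sum_{s:\,v_s\in\F}p_{i,s}\bigl(1+\ln Z(v_s)\bigr)\\
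&\le\delta\mu(v)+\sum_{s:\,v_s\in\F}p_{i,s}\Bigl(\ln Z(v)+\frac{Z(v_s)}{Z(v)}\Bigr)
\ \le\ 1+\ln Z(v).
\end{align*}
The last step uses \eqref{eq:shrink} and $\ln Z(v)\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\theta=W/x$ with $x\ge1$, and let $d$ be the largest length of a chain in $C(\mathrm{root})$. There are at most $(n+1)^d$ chains of length at most $d$, and $2\delta\le1$. Lemma~\ref{lem:count} therefore gives $k_\theta\le(1+d\Lambda)/\delta$. We apply this with two tolerances, noting that $x\Lambda\ge1$.

With $\delta=\tau$, Lemma~\ref{lem:value} gives $\theta d\le W$. So $d\le x$, and
\begin{equation}\label{eq:linear}
k_{W/x}\le2\Lambda x/\tau.
\end{equation}
With $\delta=1/(4x)$, a chain of length $d\ge2x$ would have expected utility at least $4x\theta(1-e^{-1/2})>W$. So $d<2x$, and
\begin{equation}\label{eq:quadratic}
k_{W/x}\le12\Lambda x^2 .
\end{equation}
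Split the integral \eqref{eq:integral} at $1/\sigma$ and $n\sigma/\Lambda$. On the first range use \eqref{eq:quadratic}. The second range has length zero unless $\sigma=\tau$, and there we use \eqref{eq:linear}. On the third use $k_\theta\le n$. This gives
\[
\frac{\ADAPT}{W}\le\frac{12\Lambda}{\sigma}+\frac{2\Lambda}{\sigma}\ln\frac{n\sigma^2}{\Lambda}+\frac{\Lambda}{\sigma}\le13\,\Gamma(n,\tau).\qedhere
\]
\end{proof}

The bound $O(\log^2n/\tau)$ can be achieved by a chain of a very restricted kind.

\begin{corollary}\label{cor:safe}
Under the hypotheses of Theorem~\ref{thm:upper}, some chain that is safe or has only one item has expected utility at least $\ADAPT/(1+2\Lambda\ln n/\tau)$.
\end{corollary}

\begin{proof}
Let $W$ now be the best expected utility of such a chain. The derivation of \eqref{eq:integral} used only one-item chains, and that of \eqref{eq:linear} used only safe chains. Apply \eqref{eq:linear} on $[1,n]$ and $k_\theta\le n$ on $[n,\infty)$.
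\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For every $n\ge2$ and $\tau\in(0,\frac12]$, there is an instance with $n$ items, all state probabilities at least $\tau$, a hereditary constraint and an additive utility, whose adaptivity gap is $\Omega(\Gamma(n,\tau))$. Each item has at most three states. If $\tau>\frac14$, the items can be taken to be uniform bits.
\end{theorem}

In the instance, an adaptive solution walks down a binary tree as directed by the outcomes, testing a row of items at each node. The rows are assigned so that a valuable sequence of items reveals most of the path it came from. A chain then commits to the directions of that path before seeing the outcomes that must agree with them.

The parameters are integers $L\ge1$ and $q\ge J\ge1$. Take a complete binary tree, and call the two directions at each node $1$ and $2$. Its internal nodes are divided, from the top down, into \emph{levels} $1,\ldots,J$. Level $j$ consists of $D_j=8^jqL$ consecutive depths. Levels $1$ through $j$ thus have at most $2D_j$ depths in total. By a \emph{path} we mean a root-leaf path.

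Put $K=\lceil\log_4q\rceil$, so that $q\le4^K\le4q$. For $0\le u\le K$, let
\[
\beta_u=\lceil4q/2^u+4\log_2q\rceil+8,\qquad m_{j,u}=8^jL/4^u,\qquad Q=2^{\beta_0+\cdots+\beta_K}.
\]
We have $\sum_u\beta_u\le8q+(K+1)(4\log_2q+9)\le50q$, so $Q\le2^{50q}$.

Each node of level $j$ receives a \emph{label} $(j,z_0,\ldots,z_K)$. For $u\ge1$, the symbol $z_u$ has $2^{\beta_u}$ possible values. The symbol $z_0$ has $2^{\beta_0}\lceil D_j/Q\rceil$ possible values. The number of possible labels in level $j$ is therefore between $D_j$ and $D_j+Q$. A node is \emph{fresh} if no proper ancestor has the same label. A path contains at most one fresh node with any given label.

\begin{lemma}\label{lem:labels}
The labels can be chosen to have the following properties.
\begin{enumerate}
\item[(a)] Suppose two paths split at a node $v^*$ of level $j^*$. Let $j\ge j^*$ and $u=\min\{j-j^*,K\}$. Then the label sequences of their level-$j$ nodes strictly below $v^*$ have no common subsequence of length $m_{j,u}$.
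\item[(b)] Let $\phi_j$ be the expected fraction of fresh nodes among the level-$j$ nodes of a uniformly random path. Then $\sum_j\phi_j\ge J/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $z_0$ uniformly at random for each node. For $u\ge1$, let the symbol $z_u$ of a level-$j$ node be a uniformly random function of its depth and of the directions taken in levels $1,\ldots,j-u$. If $u\ge j$, it is a function of the depth alone. All these choices are independent.

Fix $j$ and $0\le u\le\min\{K,j-1\}$, and write $m=m_{j,u}$, which is an integer. The sequence of symbols $z_u$ in level $j$ of a path is determined by its directions in levels $1,\ldots,j-u$. These directions form a string of length at most $2D_{j-u}=2qm/2^u$, so there are at most $2^{4qm/2^u}$ pairs of such strings.

The two paths in (a) have different strings. For two different strings, all the symbols $z_u$ in level $j$ strictly below the split are mutually independent. They have a common subsequence of length $m$ with probability at most
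\[
\binom{D_j}{m}^2 2^{-\beta_um}\le(e\,4^uq)^{2m}\,2^{-\beta_um}\le\bigl(2^7q^4\,2^{-\beta_u}\bigr)^m .
\]
Multiplying by the number of pairs gives at most $2^{-m}$, by the choice of $\beta_u$. Since $m\ge2^{j+2}$, property (a) fails with probability at most $\sum_{j\ge1}j\,2^{-2^{j+2}}<1/100$.

Along a fixed path, the labels in level $j$ are independent and uniform over at least $D_j$ values. The $r$-th node of the level is therefore fresh with probability at least $1-(r-1)/D_j$. So $\frac1J\sum_j\phi_j$ has mean at least $\frac12$. As it is at most $1$, it is at least $\frac14$ with probability at least $\frac13$. Hence some labeling satisfies both (a) and (b).
\end{proof}

Fix such a labeling. For each possible label of level $j$, create an ordered \emph{row} of $L$ items, each of value $1/(8^jL)=q/D_j$. The number of items is at most
\begin{equation}\label{eq:size}
L\sum_j(D_j+Q)\le2\cdot8^JqL^2+JL\,2^{50q}.
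\end{equation}
Each item is in state $1$ with probability $1/(2L)$, in state $2$ with the same probability, and otherwise in state $0$. When $L=1$, state $0$ is absent. All state probabilities are at least $1/(2L)$.

Given a path, list the rows of its fresh nodes one after another, from the top down. The path \emph{hosts} every subsequence of this list of items. A record is feasible if some path hosts its sequence of items in such a way that, for each item in a state $s\ne0$,
\begin{enumerate}
\item[(i)] it is the last item of its row in the record, and
\item[(ii)] the path takes direction $s$ at the fresh node of that row.
\end{enumerate}
The same path witnesses the feasibility of every subsequence of the record, so the constraint is hereditary.

\begin{lemma}\label{lem:adapt}
$\ADAPT\ge JqL/8$.
\end{lemma}

\begin{proof}
Walk down from the root. At a fresh node, test its row in order until a nonzero state $s$ appears, and then move in direction $s$. If the whole row is in state $0$, or the node is not fresh, choose the direction by a fair coin.

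No test fails, and by symmetry the path taken is uniformly random. At each fresh node visited, the expected number of tests is $L(1-(1-1/L)^L)\ge L/2$. By Lemma~\ref{lem:labels}(b), the expected utility is at least
$\sum_j\phi_jD_j\cdot\frac L2\cdot\frac q{D_j}\ge JqL/8$.
\end{proof}

\begin{lemma}\label{lem:nonadapt}
$\NONADAPT\le3$.
\end{lemma}

\begin{proof}
Let $c$ be a sequence of items hosted by some path. Call an item \emph{exposed} in $c$ if, for some $s\in\{1,2\}$, no feasible record with item sequence $c$ gives it state $s$. We claim that the unexposed items of $c$ have total value at most $\frac73$.

By (i), each row contains at most one unexposed item. If only one path hosts $c$, then by (ii) every item is exposed. Otherwise, let $v^*$ be the deepest node common to all hosting paths, and let $j^*$ be its level. Choose hosting paths $P$ and $P'$ that split at $v^*$.

Consider a row used by $c$. If its fresh node on $P$ is strictly above $v^*$, then every hosting path contains this node and takes the same direction there. By (ii), the items of $c$ in this row are exposed. If its fresh node on $P$ is strictly below $v^*$, then its label does not occur at or above $v^*$. So its fresh node on $P'$ is also strictly below $v^*$.

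The rows of this second kind occur in the same order on $P$ and $P'$, namely their order in $c$. By Lemma~\ref{lem:labels}(a), level $j\ge j^*$ has fewer than $m_{j,u}$ of them, where $u=\min\{j-j^*,K\}$. Allowing for the row at $v^*$, level $j$ has at most $m_{j,u}$ unexposed items, of total value at most $4^{-u}$. Summing over the levels gives at most $\frac43+J4^{-K}\le\frac73$, as claimed.

Now run any chain. Let $c$ be the random prefix that is tested without failure, and let $X$ be the number of items exposed in $c$. For $r\ge1$, let $c_r$ be the shortest hosted prefix of the chain that has at least $r$ exposed items, if there is one. This prefix is not random.

If $X\ge r$, then $c_r$ exists and is a prefix of $c$, so its record is feasible. This requires $r$ specified items each to avoid a specified state of probability $1/(2L)$. Hence $\Pr[X\ge r]\le(1-\frac1{2L})^r$, and $\E[X]\le2L$. No item has value above $1/(8L)$, so the expected utility of the chain is at most $\frac73+\frac14<3$.
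\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For bounded $n$, $\Gamma(n,\tau)$ is bounded and an instance with gap $1$ suffices. So let $n$ be large, in which case $\sigma\le\frac12$. Put $\rho=\ln(n\sigma^2/\Lambda)\in[0,\Lambda]$, and choose
\[
L=\Bigl\lfloor\frac1{2\sigma}\Bigr\rfloor,\qquad q=\Bigl\lfloor\frac\Lambda{200}\Bigr\rfloor,\qquad J=\max\Bigl\{1,\Bigl\lfloor\frac\rho{200}\Bigr\rfloor\Bigr\}.
\]
Then $q\ge J$, and all state probabilities are at least $\sigma\ge\tau$. If $\tau>\frac14$, then $L=1$.

Since $8^J\le8e^\rho$, the first term of \eqref{eq:size} is at most $n/50$. The second is at most $\Lambda\sqrt n\,(n+1)^{1/4}\le n/2$. We add items that appear in no feasible record until there are exactly $n$. By Lemmas~\ref{lem:adapt} and~\ref{lem:nonadapt}, the gap is at least $JqL/24=\Omega((1+\rho)\Lambda/\sigma)$.
\end{proof}

\section{Gaps for Stochastic Packing}\label{sec:packing}

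In \emph{Stochastic Packing}, the state of an item determines a nonnegative size vector, and a record is feasible if its total size is at most a given capacity vector. The utility is a monotone submodular function $f$ of the set of items in the record. The model of~\cite{DGV05} is the case of additive $f$.

When the dimension is unrestricted, these constraints are exactly the hereditary order-free ones. Indeed, given such a constraint, create one coordinate for each minimal infeasible set $M$ of item-state pairs. Give it capacity $|M|-1$, and let the pairs in $M$ have size $1$ there and all other pairs size $0$.

\begin{theorem}\label{thm:packing}
Every instance of Stochastic Packing satisfies $\ADAPT\le57\,\Gamma'(n,\tau)\cdot\NONADAPT$. Conversely, for every $n\ge2$ and $\tau\in(0,\frac12]$, there is an instance with gap $\Omega(\Gamma'(n,\tau))$ that has an additive utility and at most three states per item, each of probability at least $\tau$.
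\end{theorem}

\begin{proof}
For the upper bound, run the procedure of Section~\ref{sec:upper} with sets in place of chains, replacing $i\cdot c$ by $\{i\}\cup c$. The union in step~3 is still disjoint, so Lemma~\ref{lem:count} holds with the same proof. By induction, each $C(v)$ is closed under taking subsets, because if every $C(v_s)$ is, then so are $A$ and $G$.

Let $S\in C(v)$, and let $h$ be a subsequence of $v$ with item set $H$. We claim that
\begin{enumerate}
\item[(1)] $f(H\cup S)-f(H)\ge\theta|S|$, and
\item[(2)] the record consisting of $h$ and the outcomes on $S$ is feasible with probability at least $(1-\delta)^{|S|}$, and with probability $1$ if $\delta=\tau$.
\end{enumerate}
We use induction as in Lemma~\ref{lem:value}. The only case needing an argument is $S=\{i\}\cup S'$ with $S'\in G$. By submodularity, $f(H\cup\{i\})-f(H)\ge w(v)\ge\theta$. The event $S'\in C(v_s)$ has probability at least $1-\delta$, and probability $1$ if $\delta=\tau$. For every such $s$, the induction hypothesis applies to $S'$ and $h\cdot(i,s)$. Any one such $s$ gives (1), and averaging over them gives (2).

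Let $\theta=W/x$ with $x\ge1$. We show that every $S\in C(\mathrm{root})$ has $|S|\le2x$, both for $\delta=\tau$ and for $\delta=1/(8x)$. In the first case, testing $S$ earns at least $\theta|S|$, so $|S|\le x$. In the second case, a larger set would have a subset of size $\lceil2x\rceil\le3x$ in $C(\mathrm{root})$. Testing this subset in any order would earn at least $2x\theta(1-\frac38)>W$ in expectation, which is impossible.

For either tolerance and any $y\in(0,1]$, it follows that
\[
Z(\mathrm{root})\le\sum_{j\le2x}\binom nj(2\delta)^j\le y^{-2x}(1+2\delta y)^n .
\]
Take $y=\min\{1,x/(\delta n)\}$, and write $\ln^+$ for the positive part of $\ln$. Lemma~\ref{lem:count} gives
\[
k_{W/x}\le\frac x\delta\Bigl(3+2\ln^+\frac{\delta n}{x}\Bigr).
\]
Put $\rho=\ln(n\sigma'^2)\ge0$, and split \eqref{eq:integral} at $1/\sigma'$ and $n\sigma'$. On the first range use $\delta=1/(8x)$. The second range has length zero unless $\sigma'=\tau$, and there we use $\delta=\tau$. On the third use $k_\theta\le n$. Then
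\begin{align*}
\frac{\ADAPT}{W}
&\le\int_0^{1/\sigma'}8\Bigl(3+2\ln\frac n{x^2}\Bigr)dx
+\int_{1/\sigma'}^{n\sigma'}\Bigl(3+2\ln\frac{n\sigma'}x\Bigr)\frac{dx}{\sigma'x}+\frac1{\sigma'}\\
&=\frac{(56+16\rho)+(3\rho+\rho^2)+1}{\sigma'}\ \le\ 57\,\Gamma'(n,\tau).
\end{align*}

For the lower bound, we modify the instance of Section~\ref{sec:lower}. Let $z_0$ have just $2^{\beta_0}$ possible values, and append to each label the depth of its node. The proof of Lemma~\ref{lem:labels}(a) is unchanged, and now every node is fresh.

Sort all items by depth, then by row, then by position in the row. Every hosted sequence is in this order. Declare a record feasible if its sorted version is feasible in the earlier sense. This constraint is hereditary and order-free. Lemma~\ref{lem:adapt} still holds. So does Lemma~\ref{lem:nonadapt}, where we now call a sequence hosted if its sorted version is, and apply the bound on unexposed items to the sorted version. The gap is thus at least $JqL/24$. Taking $J=q$, the number of items is at most
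\[
LQ\sum_jD_j\le2q\,8^q\,2^{50q}L^2\le2^{54q}L^2 .
\]

As before, we may assume that $n$ is large. If $\rho\ge200$, then $\sigma'=\tau$, and we take $q=\lfloor\rho/200\rfloor$ and $L=\lfloor1/(2\tau)\rfloor$. There are at most $e^\rho L^2\le n$ items. If $\rho<200$, then $\sigma'\le e^{100}/\sqrt n$, and we take $q=1$ and $L=\lfloor2^{-27}/\sigma'\rfloor\ge1$. There are at most $\sigma'^{-2}\le n$ items. In both cases, all state probabilities are at least $\tau$. After padding to $n$ items, the gap is at least $q^2L/24=\Omega((1+\rho)^2/\sigma')$.
\end{proof}

In Stochastic Packing, a chain is safe exactly when its items fit after each size vector is replaced by its coordinatewise maximum over the states. Finding the best safe chain is therefore a deterministic packing problem. By Corollary~\ref{cor:safe}, the better of an $\alpha$-approximate solution to that problem and the best single item is an $O(\alpha\log^2n/\tau)$-approximation to \ADAPT, in any dimension.

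\section{Comparing \ADAPT with \OFFLINE}

Under a cardinality constraint, \ADAPT is at least $(1-e^{-\tau})\,\OFFLINE$~\cite{HKL}. One might hope to obtain Theorem~\ref{thm:upper} by a similar comparison with the offline optimum. The first part of the next proposition rules this out. The second part shows that heredity cannot be weakened to closure under prefixes.

\begin{proposition}\label{prop:offline}
\begin{enumerate}
\item[(a)] Every instance with a hereditary constraint has $\OFFLINE\le n\cdot\NONADAPT$. Some instance of Stochastic Packing with uniform bits has $\OFFLINE\ge\frac n2\,\ADAPT$.
\item[(b)] For constraints that are only closed under prefixes, the adaptivity gap can be $\Omega(n)$, even with uniform bits and unit values.
\end{enumerate}
\end{proposition}

The proof is in the appendix.

\appendix
\section{Appendix: Proof of Proposition~\ref{prop:offline}}

(a) Every entry of a feasible record is feasible by itself. By submodularity, the utility of the record is at most the sum of the utilities of its entries. Taking expectations, \OFFLINE is at most the sum of the expected utilities of the $n$ one-item chains, and hence at most $n\cdot\NONADAPT$.

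For the example, take $n$ uniform bits of value $1$, and let a record be feasible if all its states are $1$. Then $\OFFLINE=n/2$. Every test of an adaptive solution fails with probability $\frac12$, so $\ADAPT\le\sum_{r\ge1}2^{-r}=1$.

(b) Let $m=\lfloor n/2\rfloor$. Take uniform bits of value $1$, indexed by pairs $(r,a)$ with $1\le r\le m$ and $a\in\{0,1\}$. A nonempty record is feasible if its first item is $(1,0)$ and, for each $r\ge2$, its $r$-th item is $(r,s)$, where $s$ is the state of the preceding item. An adaptive solution earns $m$. In a chain, each test after the first succeeds with conditional probability at most $\frac12$, so $\NONADAPT\le2$. \qed

\end{document}
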